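\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{algo}[theorem]{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\bT}{\mathbf T}
\newcommand{\bA}{\mathbf A}
\newcommand{\bF}{\mathbf F}
\newcommand{\bG}{\mathbf G}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\inj}[1]{\|#1\|_{\mathrm{inj}}}
\newcommand{\cinj}[1]{\|#1\|_{\mathbb C}}
\newcommand{\hsep}{h_{\mathrm{Sep}}}
\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\pE}{\tilde{\mathbb E}}
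\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sos}{sos}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\mom}{mom}
\DeclareMathOperator{\KL}{KL}

\title{Worst-case tensor norms at the tensor PCA threshold\\ via sum-of-squares proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of estimating the injective norm of an order-$k$ tensor in dimension $n$, that is, the maximum of its multilinear form over unit vectors. For a \emph{random} tensor, the sum-of-squares method certifies a bound within a factor of about $n^{(k-2)/4}$ of the truth. This accounts for the signal-to-noise threshold $n^{k/4}$ in tensor principal component analysis. For an \emph{arbitrary} tensor, the known polynomial-time ratio is $n^{(k-2)/2}$ up to logarithmic factors.

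We show that random tensors are the worst case. For every $k$ and $\eps>0$, a constant-degree sum-of-squares relaxation estimates the injective norm of every tensor within a factor $O(n^{(k-2)/4+\eps})$. For cubic forms the ratio falls from about $\sqrt n$ to $n^{1/4+\eps}$. The exponent is optimal for sum-of-squares, and any polynomial-time algorithm with a smaller exponent would detect a planted spike polynomially below the threshold $n^{k/4}$.

The proof uses an exact inequality for Kronecker powers: the complex injective norm of the $t$-th power of $T$ is at most the $(t/2)$-th power of that of $T\boxtimes\overline T$. In particular, $\hsep(M^{\otimes t})\le \hsep(M)^{t/2}$ for every bipartite measurement operator $M$.
\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

The largest singular value of a matrix can be computed efficiently. Its analogue for tensors of order three or more is NP-hard to compute, and it underlies tensor principal component analysis (\textsc{tensor pca}), hypercontractive norms, and optimization over unentangled quantum states.

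\begin{problem}[Injective norm]\label{prob:inj}
Given a real tensor $\bT$ of order $k$ and dimension $n$, estimate
\[
\inj{\bT}=\max_{\|x_1\|=\dots=\|x_k\|=1}\ip{\bT,x_1\otimes\dots\otimes x_k}.
\]
\end{problem}

For symmetric $\bT$ this is the maximum absolute value of a degree-$k$ form on the unit sphere. Unfolding $\bT$ into a matrix gives an estimate within a factor $n^{(k-2)/2}$.

Hopkins, Shi, and Steurer \cite{HSS15} showed that the sum-of-squares method (SoS) does much better on random inputs. A Gaussian $3$-tensor has injective norm $\Theta(\sqrt n)$. Unfolding certifies $O(n)$, while degree-$4$ SoS certifies $\tilde O(n^{3/4})$. They used this certificate to recover the spike in the model of Montanari and Richard \cite{MR14} at signal-to-noise ratio $\tilde O(n^{3/4})$. For order $k$ the certified bound is $\tilde O(n^{k/4})$, a ratio of about $n^{(k-2)/4}$.

This leaves a quadratic gap between the guarantee for random tensors and the guarantee for all tensors. The analysis of \cite{HSS15} rests on matrix concentration, so one might expect independence of the entries to be the source of the improvement. We show that no assumption on the entries is needed.

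\subsection{Results}

\paragraph{Sum-of-squares relaxation.}
Let $\sos_D(\bT)$ be the value of the degree-$D$ SoS relaxation of Problem~\ref{prob:inj} (see Section~\ref{sec:prelim}). It can be computed in time $n^{O(D)}$.

\begin{theorem}\label{thm:main}
For every $k\ge3$ and $\eps>0$ there are constants $D$ and $C$ such that every $\bT\in\R^{n_1}\otimes\dots\otimes\R^{n_k}$ with $n_1,\dots,n_k\le n$ satisfies
\begin{equation}\label{eq:main}
\inj{\bT}\le\sos_D(\bT)\le C n^{\eps}\,(n_1\cdots n_{k-2})^{1/4}\,\inj{\bT}.
\end{equation}
If $k=3$ and $T_i$ are the matrix slices along the first mode, then also
\begin{equation}\label{eq:main3}
\sos_D(\bT)\le Cn^\eps\,\inj{\bT}^{1/2}\,\Big\|\sum_iT_i\otimes T_i\Big\|^{1/4}.
\end{equation}
\end{theorem}

Thus Problem~\ref{prob:inj} has a deterministic polynomial-time algorithm with ratio $O(n^{(k-2)/4+\eps})$. The algorithm outputs a certified upper bound. It does not in general output vectors attaining the ratio.

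The exponent is optimal in two senses. First, a random tensor has injective norm $O(\sqrt n)$, while its SoS value is at least $n^{k/4-\eps}$ at every constant degree \cite{HKP17}; see also \cite{PR22}. So the exponent of the worst-case integrality gap tends to exactly $(k-2)/4$ as the degree grows. Second, any algorithm with ratio $n^{(k-2)/4-\delta}$ would distinguish a Gaussian tensor from one with a spike of strength $O(n^{k/4-\delta})$. This is widely conjectured to be impossible in polynomial time.

\paragraph{Applications.}
The recovery and certification guarantees of \cite{HSS15} extend, up to a factor $n^\eps$, to every noise tensor whose injective norm is no larger than that of a Gaussian tensor.

\begin{corollary}\label{cor:pca}
For every $k\ge3$ and $\eps>0$ there is a polynomial-time algorithm with the following guarantee. Let $\bT=\tau\cdot v^{\otimes k}+\bA$, where $v$ is a unit vector, $\bA$ is arbitrary, and $\tau\ge n^{(k-2)/4+\eps}\inj{\bA}/\delta$ for some $\delta\in(0,1)$. Given $\bT$ and $\tau>0$, the algorithm outputs a unit vector $v'$ with $\ip{v,v'}^2\ge1-O(\delta)$ and certifies that $\inj{\bT-\tau\cdot v'^{\otimes k}}\le O(\sqrt\delta)\,\tau$.
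\end{corollary}

For $M\succeq0$ on $\CC^n\otimes\CC^n$, the best separable state value $\hsep(M)$ is the maximum of $\ip{x\otimes y,M(x\otimes y)}$ over unit vectors $x,y$.

\begin{corollary}\label{cor:bss}
For every $\eps>0$, $\hsep(M)$ can be estimated within a factor $O(n^{1/2+\eps})$ in polynomial time.
\end{corollary}

\paragraph{Large moments.}
Theorem~\ref{thm:main} follows from a structural statement: whenever a moment tensor has large Frobenius norm, a single quadratic form accounts for it.

\begin{theorem}[Informal version of Theorem~\ref{thm:moments}]\label{thm:moments-informal}
Let $v$ be an $n$-dimensional vector under a pseudo-distribution of sufficiently large constant degree. For each fixed $\ell$ there are a constant $q$ and a matrix $P\succeq0$ with $\|P\|_F\le1$ such that
\[
\big(\pE\ip{v,Pv}^q\big)^{1/(2q)}\ge n^{-\eps}\,\big\|\pE v^{\otimes\ell}\big\|_F^{1/\ell}.
\]
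\end{theorem}

\paragraph{Kronecker powers.}
Write $\boxtimes$ for the mode-by-mode Kronecker product of tensors, and $\cinj{\cdot}$ for the injective norm over complex unit vectors. It is known that $\cinj{\bT\boxtimes\overline\bT}$ can be polynomially larger than $\cinj{\bT}^2$ \cite{HW08}. We show that further copies gain nothing more.

\begin{theorem}\label{thm:powers}
For every complex tensor $\bT$ and every $t\ge1$,
\[
\cinj{\bT^{\boxtimes t}}\le\cinj{\bT\boxtimes\overline\bT}^{t/2}\le\big(\cinj{\bT}\,\|\bT\|_F\big)^{t/2}.
\]
\end{theorem}

\begin{corollary}\label{cor:weak}
If $0\preceq M\preceq\Id$, then $\hsep(M^{\otimes t})\le\hsep(M\otimes\overline M)^{t/2}\le\hsep(M)^{t/2}$.
\end{corollary}

\subsection{Techniques}

Take $k=3$ and $\inj{\bT}=1$. Suppose a pseudo-distribution over unit vectors $x,y,z$ gives $\bT$ the value $\lambda$, and consider the gradient $\xi=\bT(\cdot,y,z)$. Then $\|\xi\|^2\ge\lambda^2$, so $\ip{\xi,P\xi}\ge\lambda^2/\sqrt n$ for $P=\Id/\sqrt n$. Let $\Psi$ be the largest value of $\ip{\xi,P\xi}$ over all $P\succeq0$ of unit Frobenius norm. A trace computation shows that $\|\pE\xi^{\otimes\ell}\|_F^{1/\ell}$ is at least about $\Psi$ for large $\ell$. Theorem~\ref{thm:moments-informal} says that it is at most about $\sqrt\Psi$. Hence $\Psi$ is at most about $1$, and $\lambda$ is at most about $n^{1/4}$.

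\paragraph{From moments to quadratic forms.}
If the moment matrix $\pE(vv^T)^{\otimes s}$ has large Frobenius norm, then one of its spectral projectors $\Pi$ witnesses this. We choose a nearly optimal witness of nearly maximal rank. We want to show that it correlates with a product $P_1\otimes\dots\otimes P_s$.

Arrange copies of $v$ in a $t\times s$ array and apply $\Pi$ to each row. If some column has rank much larger than the rank of $\Pi$ predicts, then Cauchy--Schwarz along that column produces a better witness. This can happen only a few times. Afterwards the product of the row projectors correlates with a product of column projectors. In other words, a Kronecker power of $\Pi$ has large injective norm. Theorem~\ref{thm:powers} transfers this to $\Pi$ itself.

\paragraph{From many copies to two.}
Let $\alpha$ be the exponential growth rate of the injective norms of Kronecker products of $\bT$ and $\overline\bT$, and take optimal vectors for $t$ factors. A pinning argument gives a set $S$ of $\Omega(t)$ factors on which these vectors resemble mixtures of few product states. We apply Cauchy--Schwarz across the cut between $S$ and its complement. Each factor outside $S$ contributes at most $\alpha$, and each factor in $S$ contributes at most about $\cinj{\bT\boxtimes\overline\bT}^{1/2}$. The total is $\alpha^te^{-o(t)}$, which forces $\alpha\le\cinj{\bT\boxtimes\overline\bT}^{1/2}$. The constants in the pinning argument depend badly on the dimension, but they disappear as $t\to\infty$.

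\subsection{Related Work}

The ratio $n^{(k-2)/2}$ for Problem~\ref{prob:inj} appears in work of He, Li, and Zhang \cite{HLZ10}. So \cite{So11} improved it by logarithmic factors, following the algorithm of Khot and Naor \cite{KN08} for cubic forms on the hypercube. Bhattiprolu, Ghosh, Guruswami, Lee, and Tulsiani \cite{BGG17} obtained the ratio $O_k((n/q)^{(k-2)/2})$ in time $n^{O(q)}$, and the exponent $(k-2)/4$ for forms with nonnegative coefficients. Later analyses of SoS on the sphere include \cite{HKPT24,JWX26}. Hopkins and Tiegel \cite{HT26} obtained polynomial improvements for the $2\to q$ norm, which corresponds to sums of powers of linear forms. For best separable state with perfect completeness, Anderson, Hopkins, and Rajaraman \cite{AHR26} find a solution of value $q/n$ in time $n^{O(\sqrt q)}$; see also \cite{BKS17}. Many of these algorithms return a vector as well as a value.

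For random tensors, the certificates of \cite{HSS15} were extended to higher degree in \cite{BGL17,RRS17}. The matrix $\sum_iT_i\otimes T_i$ in \eqref{eq:main3} and the Cauchy--Schwarz step that we iterate both come from this line of work. Our comparison of the rows and columns of an array was suggested by the fibring argument of Gowers, Green, Manners, and Tao \cite{GGMT25}.

Whether $\hsep(M^{\otimes t})$ decays exponentially at a rate independent of the dimension is known as the weak multiplicativity problem \cite{HM13,Mon13,LW17}. Montanaro \cite{Mon13} proved such a bound for random subspaces, and Christandl, Schuch, and Winter \cite{CSW12} for the antisymmetric subspace. We do not know of an earlier published proof for all $M$. Our pinning lemma descends from the classical ones of \cite{Mon08,RT12} and the quantum ones of Brand\~ao and Harrow \cite{BH13}. Its site-by-site comparison of two kinds of observation follows the use of erasure channels in \cite{PW17}. Lemma~\ref{lem:split} is a form of the substate theorem \cite{JRS09}.

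\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. Complex inner products are conjugate-linear in the first argument. We put $\bT(x_1,\dots,x_k)=\ip{\bT,x_1\otimes\dots\otimes x_k}$.

If $\bT$ and $\bT'$ have order $k$, with modes $H_j$ and $H_j'$, then $\bT\boxtimes\bT'$ is their tensor product regarded as an order-$k$ tensor with modes $H_j\otimes H_j'$. All projectors are orthogonal.

A \emph{state} is a positive semidefinite complex matrix of trace one. We use the entropy $H(\rho)=-\Tr\rho\ln\rho$ and the relative entropy $\KL(\rho\|\sigma)=\Tr\rho(\ln\rho-\ln\sigma)$. We need strong subadditivity, and the data processing inequality and joint convexity for $\KL$. We also need the Alicki--Fannes inequality \cite{AF04}, in the following weak form. For each $d$ there is $K(d)$ such that all states $\rho,\rho'$ on $A\otimes B$ with $\dim A=d$ satisfy
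\begin{equation}\label{eq:AF}
|H(A|B)_\rho-H(A|B)_{\rho'}|\le K(d)\,\|\rho-\rho'\|_1^{1/2}.
\end{equation}
Here $H(A|B)_\rho=H(\rho)-H(\rho_B)$, the norm is the trace norm, and the dimension of $B$ is arbitrary.

\subsection{The Sum of Squares Algorithm}

\begin{definition}
A degree-$D$ \emph{pseudo-expectation} is a linear functional $\pE$ on real polynomials of degree at most $D$ such that $\pE1=1$ and $\pE p^2\ge0$ whenever $\deg p\le D/2$. It \emph{satisfies} $\{g=0\}$ if $\pE gp=0$ whenever $\deg(gp)\le D$. We define $\sos_D(\bT)$ as the maximum of $\pE\bT(x_1,\dots,x_k)$ over degree-$D$ pseudo-expectations satisfying $\{\|x_j\|^2=1\}$ for all $j$.
\end{definition}

This is a semidefinite program of size $n^{O(D)}$. For polynomials, $p\preceq p'$ means that $p'-p$ is a sum of squares. If $0\preceq p\preceq p'$, then $p^q\preceq p'^q$ for all $q$. Vectors of polynomials satisfy $\ip{u,w}^2\preceq\|u\|^2\|w\|^2$, and also the Cauchy--Schwarz inequality $(\pE\ip{u,w})^2\le\pE\|u\|^2\cdot\pE\|w\|^2$. In particular $\sos_D(\bT)\le\|\bT\|_F\le n^{k/2}\inj{\bT}$ for $D\ge2k$.

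\subsection{Exponents}\label{sec:exponents}

We prove Theorem~\ref{thm:main} by contradiction, from a sequence of counterexamples of growing degree. The following notation lets us ignore factors $n^{o(1)}$ along such a sequence.

Fix integers $n=n(m)\to\infty$ and pseudo-expectations $\pE=\pE_m$ of degree $2m$, each in its own indeterminates. Fix a nonprincipal ultrafilter $\mathcal U$ on the indices $m$. The \emph{exponent} of a sequence $a=a(m)$ of nonnegative numbers is
\[
\ex(a)=\lim_{m\to\mathcal U}\log_{n(m)}a(m)\in[-\infty,\infty].
\]
The ultrafilter serves only to make all these limits exist. A sequence need only be defined on a set in $\mathcal U$.

In Sections~\ref{sec:certify} and~\ref{sec:moments}, all vectors, matrices, tensors, and ranks are sequences indexed by $m$, and we suppress the index. Numbers of tensor factors, such as $q,\ell,s,t$, do \emph{not} depend on $m$. Positive constants and fixed powers of $\log n$ have exponent zero.

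\begin{definition}
Let $v$ be a sequence of vectors of real polynomials whose degree is bounded independently of $m$. Put
\[
\size(v)=\sup_{q\ge1}\frac1{2q}\ex\big(\pE\|v\|^{2q}\big),\qquad
\mom(v)=\sup_{\ell\ge1}\frac1\ell\ex\big\|\pE v^{\otimes\ell}\big\|_F .
\]
We call $v$ a \emph{pseudo-vector} if $\size(v)<\infty$. Scalars count as vectors of dimension one. A \emph{weight} is a sequence of real matrices $P\succeq0$ with $\|P\|_F\le1$.
\end{definition}

Multiplying $v$ by $n^a$ adds $a$ to both quantities. The following rules are proved in Appendix~\ref{app:facts}.

\begin{lemma}\label{lem:rules}
Let $u,w$ be pseudo-vectors and let $A$ be a matrix with $\ex\|A\|<\infty$.
\begin{enumerate}
\item[(a)] The terms in the definition of $\size(u)$ are nondecreasing in $q$. Hence $\size(\|u\|^2)=2\size(u)$.
\item[(b)] $\size(\ip{u,w})\le\size(u\otimes w)\le\size(u)+\size(w)$, and $\size(Au)\le\ex\|A\|+\size(u)$.
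\item[(c)] $\mom(u)\le\size(u)$ and $\mom(u\otimes w)\le\mom(u)+\mom(w)$. The supremum defining $\mom(u)$ may be restricted to even $\ell$.
\end{enumerate}
\end{lemma}

\section{Certifying Bounds on Arbitrary Tensors}\label{sec:certify}

In this section we deduce Theorem~\ref{thm:main} from the following theorem, which is proved in Section~\ref{sec:moments}.

\begin{theorem}[Formal version of Theorem~\ref{thm:moments-informal}]\label{thm:moments}
Every pseudo-vector $v$ of dimension at most $n$ satisfies
\[
\mom(v)\le\sup_{P\text{ a weight}}\size(P^{1/2}v).
\]
\end{theorem}

Throughout the section, $\pE$ satisfies $\{\|x_j\|^2=1\}$ for $j=1,\dots,k$, and $\bT$ has dimensions at most $n$ and $\inj{\bT}=1$. We write $r=k-2$, $y=x_{k-1}$, and $z=x_k$.

The analysis has two parts. The first bounds a matrix-valued linear form in terms of the moments of its argument. The second shows that once weights are placed on $k-2$ of the modes, the relaxation loses only a factor $n^{o(1)}$.

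\begin{lemma}\label{lem:trace}
Let $v=(v_a)_a$ be a pseudo-vector, and let $A_a$ be real matrices with at most $n$ rows and columns. Put $A=\sum_av_aA_a$ and $S=\sum_aA_a\otimes A_a$, and suppose $\ex\|S\|<\infty$. Then
\[
\size(\ip{y,Az})\le\tfrac12\ex\|S\|+\mom(v).
\]
\end{lemma}

Call a tuple $(P_i,w_i)_{i\le r}$ \emph{admissible} if each $P_i$ is a weight and each $w_i$ is a pseudo-vector with $\size(w_i)\le0$. Its \emph{value} is
\[
\size\big(\bT(P_1^{1/2}w_1,\dots,P_r^{1/2}w_r,y,z)\big).
\]
Let $\psi$ be the supremum of the values of admissible tuples. Since $\|\bT\|_F\le n^{k/2}$, we have $\psi\le k/2$.

\begin{lemma}\label{lem:psi}
$\psi\le0$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:trace}]
Let $B=A^TA$ and let $q\ge2$ be a power of two. We have
\[
\ip{y,Az}^2\preceq\|y\|^2\ip{z,Bz},\qquad
\ip{z,B^jz}^2\preceq\|z\|^2\ip{z,B^{2j}z},\qquad
\ip{z,B^qz}\preceq\|z\|^2\Tr B^q.
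\]
Both sides of each inequality are sums of squares, so we may raise the inequalities to powers and chain them. With the constraints on $y$ and $z$, this gives
\[
\pE\ip{y,Az}^{2q}\le\pE\Tr B^q=\ip{\bF,\pE v^{\otimes2q}},
\]
where $\bF$ has entries $\Tr(A_{a_1}^TA_{a_2}\cdots A_{a_{2q-1}}^TA_{a_{2q}})$. Summing their squares gives $\|\bF\|_F^2=\Tr(S^TS)^q\le n^2\|S\|^{2q}$. Therefore
\[
\frac1{2q}\ex\big(\pE\ip{y,Az}^{2q}\big)\le\frac1{2q}+\frac12\ex\|S\|+\mom(v).
\]
Let $q\to\infty$ and use the monotonicity in Lemma~\ref{lem:rules}(a).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:psi}]
Given an admissible tuple and an index $i\le r$, let $\xi_i$ be the vector obtained by contracting $\bT$ with all of its arguments except the $i$-th. It is a pseudo-vector by Lemma~\ref{lem:rules}(b).

Let $Q$ be a weight with $a=\size(Q^{1/2}\xi_i)>-\infty$. Replacing $(P_i,w_i)$ by $(Q,\,n^{-a}Q^{1/2}\xi_i)$ gives an admissible tuple of value $\size(n^{-a}\|Q^{1/2}\xi_i\|^2)=a$. Hence
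\begin{equation}\label{eq:gradient}
\size(Q^{1/2}\xi_i)\le\psi\quad\text{for every weight }Q.
\end{equation}
By Theorem~\ref{thm:moments}, it follows that $\mom(\xi_i)\le\psi$. Moreover, for $Q=P_i$ the replacement does not decrease the value, because the old value is $\size(\ip{w_i,P_i^{1/2}\xi_i})\le a$.

Suppose $\psi>0$. Fix $\gamma>0$ and start from a tuple of value at least $\psi-\gamma$. For $i=1,\dots,r$ in turn, compute $\xi_i$ from the current tuple and make the replacement with $Q=P_i$. The final tuple has value at least $\psi-\gamma$. Its vectors are $w_i=P_i^{1/2}v_i$, where $v_i=n^{-a_i}\xi_i$ and $a_i\ge\psi-\gamma$. Each $\xi_i$ came from an admissible tuple, so $\mom(v_i)\le\gamma$.

The final value is the size of $\bT(P_1v_1,\dots,P_rv_r,y,z)$. Apply Lemma~\ref{lem:trace} to $v=v_1\otimes\dots\otimes v_r$ and the matrices $A_b=\bT(P_1e_{b_1},\dots,P_re_{b_r},\cdot,\cdot)$. Since $\inj{\bT}=1$,
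\[
\|S\|\le\sum_b\|A_b\|^2\le\sum_b\prod_i\|P_ie_{b_i}\|^2=\prod_i\|P_i\|_F^2\le1.
\]
We obtain $\psi-\gamma\le\mom(v)\le r\gamma$. This is a contradiction for small $\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first inequality in \eqref{eq:main} holds because evaluation at a point is a pseudo-expectation. Suppose the second fails for all $D$ and $C$. Then for each $m\ge k$ there are a tensor with $\inj{\bT}=1$ and a feasible pseudo-expectation of degree $2m$ such that
\[
\pE\bT(x_1,\dots,x_k)>m\,n^\eps(n_1\cdots n_r)^{1/4}.
\]
The left side is at most $n^{k/2}$, so $n\to\infty$ and we are in the setting of Section~\ref{sec:exponents}. The tuple with $P_i=\Id/\sqrt{n_i}$ and $w_i=x_i$ is admissible and has value at least $\eps$. This contradicts Lemma~\ref{lem:psi}.

For \eqref{eq:main3}, let $S=\sum_iT_i\otimes T_i$. When $\inj{\bT}=1$ we have $1\le\|S\|\le n$. As before, a sequence of counterexamples has $n\to\infty$, and $\xi=\bT(\cdot,y,z)$ satisfies $\size(\xi)\ge\eps+\frac14\ex\|S\|$. On the other hand, $\mom(\xi)\le0$ by \eqref{eq:gradient}, Lemma~\ref{lem:psi}, and Theorem~\ref{thm:moments}. Since $\|\xi\|^2=\bT(\xi,y,z)$, Lemma~\ref{lem:trace} gives $2\size(\xi)\le\frac12\ex\|S\|$, a contradiction.
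\end{proof}

\section{Large Moments via Large Quadratic Forms}\label{sec:moments}

We now prove Theorem~\ref{thm:moments}, using Theorem~\ref{thm:powers}. There is nothing to prove if $\mom(v)=-\infty$. Otherwise we rescale $v$ and pad it with zeros, so that it has dimension $n$ and
\begin{equation}\label{eq:normal}
\mom(v)=0.
\end{equation}
Let $M_t=\pE(vv^T)^{\otimes t}\succeq0$, with eigenvalues $\lambda_1(M_t)\ge\lambda_2(M_t)\ge\cdots$. By \eqref{eq:normal}, $\ex\|M_t\|_F\le0$.

For every index $R$ we have $\sqrt R\,\lambda_R(M_t)\le\|M_t\|_F$. We call the pair $(t,R)$ \emph{$\eta$-tight} if
\[
\ex\big(\sqrt R\,\lambda_R(M_t)\big)\ge-\eta t.
\]
Such pairs exist for every $\eta>0$. Indeed, Lemma~\ref{lem:rules}(c) gives a $t$ with $\ex\|M_t\|_F\ge-\eta t$, and $\|M_t\|_F^2\le(1+t\ln n)\max_RR\,\lambda_R(M_t)^2$. Define
\[
\kappa_\eta=\sup\Big\{\frac{\ex R}{t}:(t,R)\text{ is $\eta$-tight}\Big\},\qquad
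\kappa=\inf_{\eta>0}\kappa_\eta\in[0,1].
\]
Thus $n^\kappa$ is the largest rank, per copy of $v$, at which the moment bound is nearly attained. Fix $\gamma\in(0,1)$. The first lemma says that projectors of larger rank fall short by a definite amount.

\begin{lemma}\label{lem:gap}
There is $c\in(0,1)$ such that for every $t$ and every projector $\Pi$ on $(\R^n)^{\otimes t}$ whose rank $R$ satisfies $\ex R\ge(\kappa+2\gamma)t$,
\[
\ex\big(\Tr(\Pi M_t)/\sqrt R\big)\le-ct.
\]
\end{lemma}

The second lemma says that a nearly optimal witness has a Kronecker power with substantial mass on modes of small rank.

\begin{lemma}\label{lem:columns}
Let $c$ be as in Lemma~\ref{lem:gap}. Let $\bF\in(\R^n)^{\otimes2s}$ satisfy $\|\bF\|_F=1$ and $\ex|\pE\bF(v,\dots,v)|\ge-c\gamma s/2$. Then there are $t\ge1$ and nonzero projectors $Q_1,\dots,Q_{2s}$ on $(\R^n)^{\otimes t}$ such that
\[
\ex(\rank Q_i)\le(\kappa+2\gamma)t\quad\text{for all }i,\qquad
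\ex\big\|(Q_1\otimes\dots\otimes Q_{2s})\bF^{\boxtimes t}\big\|_F\ge-\gamma st.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Choose $0<c\le\gamma/2$ with $\kappa_c<\kappa+\gamma$. Write $\lambda_j=\lambda_j(M_t)$, and let $j\le R$ maximize $j\lambda_j$. Then
\[
\Tr(\Pi M_t)\le\lambda_1+\dots+\lambda_R\le(1+t\ln n)\,j\lambda_j.
\]
If $(t,j)$ is not $c$-tight, then $j\lambda_j/\sqrt R\le\sqrt j\,\lambda_j$ has exponent less than $-ct$. If it is $c$-tight, then $\ex j\le(\kappa+\gamma)t$. In that case $j\lambda_j/\sqrt R\le\|M_t\|_F\sqrt{j/R}$ has exponent at most $-\gamma t/2\le-ct$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:columns}]
We proceed in stages $h=0,1,2,\dots$. At stage $h$ we have $t=2^h$ and a tensor
\[
\bG=(A_1\otimes\dots\otimes A_{2s})\bF^{\boxtimes t}.
\]
For $h$ of the modes, called \emph{closed}, $A_i$ is contraction with a unit vector. For the remaining \emph{open} modes, $A_i$ is a projector. Let $\bG(v)$ be the polynomial obtained by contracting every open mode with $v^{\otimes t}$, and put $V(\bG)=|\pE\bG(v)|$. We maintain the two bounds
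\begin{equation}\label{eq:invariants}
\frac1t\ex\frac{V(\bG)}{\|\bG\|_F}\ge\frac{c\,(h-\gamma s)}2,\qquad
\frac1t\ex V(\bG)\ge-\frac{h+\gamma s}2 .
\end{equation}
They hold at stage $0$ with $\bG=\bF$. By \eqref{eq:normal}, every such tensor satisfies
\begin{equation}\label{eq:upper}
\ex V(\bG)\le\ex\|\bG\|_F.
\end{equation}
So the first bound in \eqref{eq:invariants} forces $h\le\gamma s$ at every stage that we reach.

\emph{Flattening.}
For each open mode $i$, unfold $\bG$ into a matrix whose rows are indexed by that mode. Take an orthonormal basis of the range of $A_i$ consisting of left singular vectors, in decreasing order of singular value. Group them by index into the blocks $[2^a,2^{a+1})$. There are $O(t\log n)$ blocks, and in a block with $R$ vectors every squared singular value is at most $\|\bG\|_F^2/R$.

Doing this in all open modes writes $\bG$ as a sum of $O(t\log n)^{2s}$ pieces. Let $\bG'$ be the piece with the largest value of $V$, so that $\ex V(\bG')\ge\ex V(\bG)$. Let $\Pi_i$ be its projector in the open mode $i$, and let $R_i=\rank\Pi_i$. Projecting the other modes does not increase the operator norm of an unfolding. Hence the unfolding $G_i$ of $\bG'$ along mode $i$ satisfies
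\begin{equation}\label{eq:flat}
G_i=\Pi_iG_i,\qquad\|G_i\|^2\le\|\bG\|_F^2/R_i .
\end{equation}

\emph{Stopping.}
Suppose $\ex R_i\le(\kappa+2\gamma)t$ for all open $i$. Take $Q_i=\Pi_i$ in the open modes. In each closed mode let $Q_i$ be the rank-one projector onto the contracted vector. The norm in the statement of the lemma is then $\|\bG'\|_F$. By \eqref{eq:upper} applied to $\bG'$, by \eqref{eq:invariants}, and since $h\le\gamma s$, its exponent is at least $-\gamma st$. In this case we are done.

\emph{Closing a mode.}
Otherwise fix an open $i$ with $\ex R_i>(\kappa+2\gamma)t$. Let $\bG''$ be obtained from $\bG'\boxtimes\bG'$ by contracting mode $i$ with the unit vector $\Pi_i/\sqrt{R_i}\in(\R^n)^{\otimes2t}$. This tensor has the form required at stage $h+1$. Up to the order of its indices it equals $G_i^TG_i/\sqrt{R_i}$, so \eqref{eq:flat} gives
\[
\|\bG''\|_F\le\|G_i\|^2\le\|\bG\|_F^2/R_i.
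\]
Let $\zeta$ be the vector obtained from $\bG'$ by contracting every open mode except $i$ with $v^{\otimes t}$. Then $\bG'(v)=\ip{\Pi_iv^{\otimes t},\zeta}$ and $\bG''(v)=\|\zeta\|^2/\sqrt{R_i}$. By Cauchy--Schwarz,
\[
V(\bG')^2\le\Tr(\Pi_iM_t)\cdot\sqrt{R_i}\;V(\bG'').
\]
Lemma~\ref{lem:gap} now yields
\[
\ex V(\bG'')\ge2\ex V(\bG)-\ex R_i+ct,\qquad
\ex\frac{V(\bG'')}{\|\bG''\|_F}\ge2\ex\frac{V(\bG)}{\|\bG\|_F}+ct.
\]
Divide by $2t$ and use $\ex R_i\le t$. This gives \eqref{eq:invariants} at stage $h+1$. Since $h$ cannot exceed $\gamma s$, the process stops.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:moments}]
Put $\eta=c\gamma/2$, and choose an $\eta$-tight pair $(s,R)$ with $\ex R\ge(\kappa-\gamma)s$. Let $\Pi$ project onto the top $R$ eigenvectors of $M_s$, and let $\lambda=\lambda_R(M_s)$. Then $M_s\succeq\lambda\Pi$. The tensor $\bF=\Pi/\sqrt R$ has order $2s$ and unit Frobenius norm, and $\pE\bF(v,\dots,v)\ge\lambda\sqrt R$. So Lemma~\ref{lem:columns} applies and gives $t$ and $Q_1,\dots,Q_{2s}$.

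Consider a $t\times s$ array of copies of $\R^n$. Let $\Pi^{\otimes t}$ act on it with one factor per row, and let $Q=Q_1\otimes\dots\otimes Q_s$ act with one factor per column. As a matrix, $\bF^{\boxtimes t}$ is $\Pi^{\otimes t}/R^{t/2}$. Dropping the projectors $Q_{s+1},\dots,Q_{2s}$ can only increase the Frobenius norm, so
\[
\ex\big(\Tr(Q\Pi^{\otimes t})/R^t\big)=\ex\big(\|Q\Pi^{\otimes t}\|_F^2/R^t\big)\ge-2\gamma st.
\]

Now regard $\Pi/\sqrt R$ as a tensor $\widehat\bF$ of order $s$ whose modes are $\R^{n\times n}$, by pairing the $i$-th row index with the $i$-th column index. Each $Q_i/\|Q_i\|_F$ is a unit vector in the $i$-th mode of $\widehat\bF^{\boxtimes t}$. Therefore
\[
\ex\cinj{\widehat\bF^{\boxtimes t}}\ge\ex\frac{\Tr(Q\Pi^{\otimes t})}{R^{t/2}\prod_{i\le s}\|Q_i\|_F}
\ge\Big(-2\gamma+\frac{\kappa-\gamma}2-\frac{\kappa+2\gamma}2\Big)st=-\frac72\gamma st.
\]
Since $\|\widehat\bF\|_F=1$, Theorem~\ref{thm:powers} gives $\ex\cinj{\widehat\bF}\ge-7\gamma s$.

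A complex matrix of unit Frobenius norm is a combination, with coefficients $\pm1,\pm\sqrt{-1}$, of four positive semidefinite matrices of Frobenius norm at most one. Losing a factor $4^s$, which has exponent zero, we find such matrices $Z_1,\dots,Z_s$ with
\[
\ex\big(\Tr(\Pi\,(Z_1\otimes\dots\otimes Z_s))/\sqrt R\big)\ge-7\gamma s.
\]
The entrywise real part $P_i$ of $Z_i$ is a weight, and $\ip{v,Z_iv}=\|P_i^{1/2}v\|^2$. Using Lemma~\ref{lem:rules}(b), then $M_s\succeq\lambda\Pi$, and then tightness, we get
\[
2\sum_{i\le s}\size(P_i^{1/2}v)\ge\ex\Big(\pE\prod_{i\le s}\ip{v,Z_iv}\Big)
\ge\ex\big(\lambda\Tr(\Pi\,(Z_1\otimes\dots\otimes Z_s))\big)\ge-(\eta+7\gamma)s.
\]
So $\size(P_i^{1/2}v)\ge-4\gamma$ for some $i$. Since $\gamma$ was arbitrary, the theorem follows.
\end{proof}

\section{Injective Norms of Kronecker Powers}\label{sec:powers}

This section proves Theorem~\ref{thm:powers}. It does not involve pseudo-expectations or the conventions of Section~\ref{sec:exponents}.

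We call the factors of $(\CC^d)^{\otimes t}$ \emph{sites}, and write $\rho_S$ for the marginal of a state $\rho$ on a set $S$ of sites. A \emph{product state} is a tensor product of possibly mixed states, one per site. We need two lemmas.

\begin{lemma}[Pinning]\label{lem:pin}
For all $d\ge2$ and $\eps>0$ there is $c>0$ such that the following holds for all large $t$. For every state $\rho$ on $(\CC^d)^{\otimes t}$ there are a set $S$ of at least $ct$ sites and a mixture $\sigma$ of at most $e^{\eps|S|}$ product states with $\KL(\rho_S\|\sigma)\le\eps|S|$.
\end{lemma}

\begin{lemma}[Splitting]\label{lem:split}
Let $X$ be a matrix with $\|X\|_F=1$, and let $\sigma=\sum_up_u\sigma_u$ be a mixture of states with $\KL(XX^*\|\sigma)\le\Delta$. Let $\delta>0$ and $L=\exp((\Delta+1)/\delta^2)$. Then $X=\sum_uX_u+E$, where $X_uX_u^*\preceq L\sigma_u$ and $\|E\|_F\le\delta$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:pin}]
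We will measure a sparse random set of sites and take $S$ to be a denser random set. The main step is to compare quantum access to a site with a measurement of that site.

Let $\eta\in(0,1)$ be small and let $N$ be a large integer, both depending only on $d$ and $\eps$. Let $\tilde\rho$ be obtained from $\rho$ by replacing each site, independently with probability $\eta$, by the state $\Id/d$. Then for every site $j$,
\begin{equation}\label{eq:noise}
\tilde\rho\succeq\eta\,(\Id/d)_j\otimes\Tr_j\tilde\rho.
\end{equation}
Give the operators on $(\CC^d)^{\otimes t}$ the inner product $\ip{X,Y}_*=\Tr(\tilde\rho X^*Y)$, with norm $\|\cdot\|_*$. Fix unitaries $W_1,\dots,W_{d^2}$ on $\CC^d$ with $\Tr W_a^*W_b=0$ for $a\ne b$, for instance the Weyl operators. Fix an orthonormal eigenbasis of each $W_a$.

A \emph{pattern} $\pi$ assigns an algebra of $d\times d$ matrices to each site. A \emph{hidden} site gets the scalars. A site \emph{measured in basis $a$} gets the matrices that are diagonal in the eigenbasis of $W_a$. An \emph{exposed} site gets all matrices. Let $\mathcal P_\pi$ be the orthogonal projection, with respect to $\ip{\cdot,\cdot}_*$, onto the tensor product of these algebras.

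\emph{Step 1: comparing exposure with measurement.}
Fix an operator $O$, a site $j$, and the pattern at all other sites. Write $\mathcal P_0$, $\mathcal P_a$, and $\mathcal P_+$ for the projections when $j$ is hidden, measured in basis $a$, and exposed. We claim that
\begin{equation}\label{eq:onesite}
\|\mathcal P_+O\|_*^2-\|\mathcal P_0O\|_*^2\le\frac1\eta\sum_{a=1}^{d^2}\big(\|\mathcal P_aO\|_*^2-\|\mathcal P_0O\|_*^2\big).
\end{equation}
With $Z=O-\mathcal P_0O$, the claim reads $\|\mathcal P_+Z\|_*^2\le\eta^{-1}\sum_a\|\mathcal P_aZ\|_*^2$. Every $Y$ in the range of $\mathcal P_+$ has the form $\sum_aW_aY_a$, with $W_a$ acting on site $j$ and $Y_a$ in the range of $\mathcal P_0$. By \eqref{eq:noise}, $\|Y\|_*^2\ge\eta\sum_a\|Y_a\|_*^2$. Also $W_aY_a$ lies in the range of $\mathcal P_a$ and has norm $\|Y_a\|_*$. Therefore
\[
|\ip{Y,Z}_*|\le\sum_a\|Y_a\|_*\|\mathcal P_aZ\|_*\le\eta^{-1/2}\|Y\|_*\Big(\sum_a\|\mathcal P_aZ\|_*^2\Big)^{1/2},
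\]
which proves \eqref{eq:onesite}.

\emph{Step 2: choosing the densities.}
Let $f_{i,b}(\pi)\in[0,1]$ be the value of $\|\mathcal P_{\pi'}O\|_*^2$, where $O$ is $W_b$ acting on site $i$, and $\pi'$ is $\pi$ with site $i$ made hidden. Draw $\pi$ at random, independently at each site: the site is measured in a uniformly random basis with probability $q$, exposed with probability $p$, and hidden otherwise. Let $F(q,p)$ be the average of $\E f_{i,b}(\pi)$ over $i$ and $b$.

Put $C=d^2/\eta$. Changing the distribution one site at a time and using \eqref{eq:onesite}, we get
\[
F(q,p)\le F(q+Cp,0)\qquad\text{whenever }q+Cp\le1.
\]
Let $\theta=\eps/(4\ln d)$. For $0\le l\le N$ put $q_l=(1+C/\theta)^{l-N}$ and $p_l=q_l/\theta$, so that $q_{l+1}=q_l+Cp_l$. Since $0\le F\le1$, some $l<N$ has $F(q_{l+1},0)-F(q_l,0)\le1/N$. For $(q,p)=(q_l,p_l)$ we conclude that
\begin{equation}\label{eq:plateau}
F(q,p)-F(q,0)\le1/N.
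\end{equation}

\emph{Step 3: conditional independence.}
Draw $\pi$ with these parameters. Let $U$ be its measured set and $S$ its exposed set, and let $\pi^0$ be $\pi$ with $S$ hidden. Put $g_{i,b}=f_{i,b}(\pi)-f_{i,b}(\pi^0)\ge0$. This quantity is independent of the event $i\in S$. By \eqref{eq:plateau}, its expectation averaged over $i$ and $b$ is at most $1/N$.

Measure the sites $U$ of $\tilde\rho$ in their assigned bases. For an outcome $u$, let $E_u$ be its projector, $\mu_u$ its probability, and $\tilde\rho^u$ the resulting state on $S$. For $i\in S$ put
\[
\Gamma_{i,u}=\tilde\rho^u-\tilde\rho^u_i\otimes\tilde\rho^u_{S\setminus i}.
\]
Let $O$ be $W_b$ on site $i$. Then $\mathcal P_{\pi^0}O=\sum_u\Tr(\tilde\rho^u_iW_b)E_u$. For unitaries $Y_u$ on $S\setminus i$, the operator $Y=\sum_uE_u\otimes Y_u$ has $\|Y\|_*=1$, and so
\[
\Big|\sum_u\mu_u\Tr\big(\Gamma_{i,u}(W_b\otimes Y_u^*)\big)\Big|=|\ip{Y,O-\mathcal P_{\pi^0}O}_*|\le\sqrt{g_{i,b}}.
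\]
Optimizing over the $Y_u$ gives $\sum_u\mu_u\|\Tr_i(\Gamma_{i,u}W_b)\|_1\le\sqrt{g_{i,b}}$. Every operator $\Gamma$ on $S$ satisfies $\Gamma=\frac1d\sum_bW_b^*\otimes\Tr_i(\Gamma W_b)$, so
\begin{equation}\label{eq:tracenorm}
\sum_u\mu_u\|\Gamma_{i,u}\|_1\le\sum_b\sqrt{g_{i,b}}.
\end{equation}

\emph{Step 4: entropy.}
For a state $\omega$ on $S$ let
\[
J(\omega)=\sum_{i\in S}H(\omega_i)-H(\omega)=\KL\Big(\omega\,\Big\|\,\bigotimes_{i\in S}\omega_i\Big).
\]
The chain rule, strong subadditivity, and \eqref{eq:AF} with $K=K(d)$ give
\[
J(\tilde\rho^u)\le\sum_{i\in S}\big(H(\tilde\rho^u_i)-H(i\,|\,S\setminus i)_{\tilde\rho^u}\big)\le K\sum_{i\in S}\|\Gamma_{i,u}\|_1^{1/2}.
\]
Let $\rho^u$ be the conditional state on $S$ when the noise is applied only outside $S$. Then $\rho_S=\sum_u\mu_u\rho^u$, and $\tilde\rho^u$ is obtained from $\rho^u$ by applying the noise on $S$.

Applying the noise at one site moves a state by at most $2\eta$ in trace norm and fixes its marginal on the other sites. By \eqref{eq:AF}, it changes $J$ by at most $2K\sqrt{2\eta}$. Together with \eqref{eq:tracenorm} and Jensen's inequality, this gives
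\[
\E_\pi\sum_u\mu_uJ(\rho^u)\le pt\,K\big(dN^{-1/4}+2\sqrt{2\eta}\big)\le\eps pt/4
\]
for a suitable choice of $\eta$ and $N$.

By Markov's inequality and the law of large numbers, for large $t$ there is a pattern with $\sum_u\mu_uJ(\rho^u)\le\eps pt/2$, $|S|\ge pt/2$, and $|U|\le2qt$. Take $\sigma=\sum_u\mu_u\bigotimes_{i\in S}\rho^u_i$. It has $d^{|U|}\le e^{\eps pt/2}\le e^{\eps|S|}$ terms, and joint convexity gives $\KL(\rho_S\|\sigma)\le\eps|S|$. The lemma follows with $c=p_0/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
Let $\rho=XX^*$. Let $B$ be the positive part of $\rho-L\sigma$, and let $\Pi$ project onto its range. Then $a=\Tr\Pi\rho$ satisfies $a\ge L\Tr\Pi\sigma$. Data processing for the measurement $\{\Pi,\Id-\Pi\}$ gives $\Delta\ge a\ln L-1$. Hence $\Tr B\le a\le\delta^2$.

We have $XX^*\preceq L\sigma+B=YY^*$, where $Y$ is the block row consisting of the matrices $(Lp_u\sigma_u)^{1/2}$ and $B^{1/2}$. So $X=YZ$ for some $Z$ with $\|Z\|\le1$. Expanding this product by blocks gives the decomposition.
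\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:powers}]
Let $\bT\ne0$ have order $k$, and pad it so that every mode has dimension $d\ge2$. A vector in the $j$-th mode of a product $\bT'\boxtimes\bT''$ can be viewed as a matrix $X_j$, and then
\begin{equation}\label{eq:matrixform}
(\bT'\boxtimes\bT'')(X_1,\dots,X_k)=\big\langle\bT',(X_1\otimes\dots\otimes X_k)\overline{\bT''}\big\rangle.
\end{equation}
In particular, $\nu^2:=\cinj{\bT\boxtimes\overline\bT}$ is the maximum of $|\ip{\bT,(\bigotimes_jX_j)\bT}|$ over $\|X_j\|_F\le1$. The same maximum is obtained with $\overline\bT$ in place of $\bT$.

Bounding each entry of $(\bigotimes_jX_j)\bT$ by the injective norm gives $\|(\bigotimes_jX_j)\bT\|_F\le\cinj{\bT}\prod_j\|X_j\|_F$. So $\nu^2\le\cinj{\bT}\|\bT\|_F$, which is the second inequality of the theorem.

For the first, let $a_t$ be the maximum of $\cinj{\bT_1\boxtimes\dots\boxtimes\bT_t}$ over all choices $\bT_i\in\{\bT,\overline\bT\}$, with $a_0=1$. We have $a_{t+t'}\ge a_ta_{t'}$ and $a_t\le\|\bT\|_F^t$. By Fekete's lemma, $\alpha=\lim a_t^{1/t}$ exists and $a_t\le\alpha^t$ for all $t$. It suffices to show that $\alpha\le\nu$.

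Fix $\eps>0$ and a large $t$. Choose $\bT_1,\dots,\bT_t$ and unit vectors $x_1,\dots,x_k\in(\CC^d)^{\otimes t}$ attaining $a_t$. Regard $x_1\otimes\dots\otimes x_k$ as a pure state on $t$ sites of dimension $d^k$, and apply Lemma~\ref{lem:pin}. We obtain a set $S$ of size $s\ge ct$, where $c$ does not depend on $t$.

Write $x_j$ as a matrix $X_j$ with rows indexed by the sites in $S$. Taking partial traces shows that $X_jX_j^*$ has relative entropy at most $\eps s$ with respect to a mixture of at most $e^{\eps s}$ product states $\sigma_{j,u}$. Lemma~\ref{lem:split} with $\delta=1/(4k)$ gives
\[
X_j=\sum_uX_{j,u}+E_j,\qquad X_{j,u}X_{j,u}^*\preceq L\sigma_{j,u},\qquad\|E_j\|_F\le\frac1{4k},
\]
where $L=e^{16k^2(\eps s+1)}$.

Let $\bT'$ and $\bT''$ be the Kronecker products of the $\bT_i$ over $S$ and over its complement. Removing all the $E_j$ changes the value \eqref{eq:matrixform} by at most $((1+\frac1{4k})^k-1)a_t\le a_t/2$. Expanding what remains, we find matrices $Y_j=X_{j,u_j}$ such that
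\begin{equation}\label{eq:oneterm}
\Big|\Big\langle\bT',\Big(\bigotimes_jY_j\Big)\overline{\bT''}\Big\rangle\Big|\ge\frac12\,e^{-k\eps s}a_t.
\end{equation}
By the singular value decomposition and Cauchy--Schwarz, the square of the left side is at most
\[
\Big\langle\bT',\bigotimes_j(Y_jY_j^*)^{1/2}\,\bT'\Big\rangle\cdot
\Big\langle\overline{\bT''},\bigotimes_j(Y_j^*Y_j)^{1/2}\,\overline{\bT''}\Big\rangle.
\]

We bound the two factors. The square root is operator monotone, so $(Y_jY_j^*)^{1/2}\preceq\sqrt L\,\sigma_{j,u_j}^{1/2}$. The matrix $\sigma_{j,u_j}^{1/2}$ is a tensor product over $S$ of matrices of unit Frobenius norm. Hence the first factor is at most $L^{k/2}\nu^{2s}$. Since $\|Y_j\|_F\le\sqrt L$, \eqref{eq:matrixform} shows that the second factor is at most $L^{k/2}a_{2(t-s)}\le L^{k/2}\alpha^{2(t-s)}$.

Combining these bounds with \eqref{eq:oneterm} gives
\[
(\alpha/\nu)^s\le2\,e^{k\eps s}L^{k/2}\cdot\alpha^t/a_t.
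\]
Now $\alpha^t/a_t=e^{o(t)}$ and $s\ge ct$. Taking $s$-th roots and letting $t\to\infty$ yields $\alpha/\nu\le e^{(k+8k^3)\eps}$. Since $\eps$ was arbitrary, $\alpha\le\nu$.
\end{proof}

\section{Applications}

\subsection{Tensor PCA with Arbitrary Noise}

The algorithm is the semidefinite program of \cite{HSS15} run at a higher degree, and the analysis follows theirs with Theorem~\ref{thm:main} in place of matrix concentration. Let $D\ge2k$ and $C$ be as in Theorem~\ref{thm:main}.

\begin{center}
\fbox{\begin{minipage}{0.95\textwidth}
\textbf{Input:} $\tau$ and $\bT=\tau\cdot v^{\otimes k}+\bA$.
\begin{algo}[Recovery and certification]
Maximize $\pE\bT(x,\dots,x)$ over degree-$D$ pseudo-expectations satisfying $\{\|x\|^2=1\}$. Let $v'$ be a top unit eigenvector of $\pE xx^T$, with its sign chosen to minimize $\sos_D(\bT-\tau\cdot v'^{\otimes k})$. Output $v'$ and this value.
\end{algo}
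\end{minipage}}
\end{center}

\begin{proof}[Proof of Corollary~\ref{cor:pca}]
Every feasible $\pE$ has $|\pE\bA(x,\dots,x)|\le\sos_D(\bA)\le C\delta\tau$. Comparing the optimum with evaluation at $v$ gives $\pE\ip{v,x}^k\ge1-2C\delta$. Since $\ip{v,x}^2\preceq\|x\|^2$,
\[
\pE\ip{v,x}^k\le\big(\pE\ip{v,x}^2\cdot\pE\ip{v,x}^{2k-2}\big)^{1/2}\le\pE\ip{v,x}^2.
\]
The matrix $\pE xx^T$ is positive semidefinite with trace one. So its eigenvalues other than the largest sum to at most $2C\delta$, and $\ip{v,v'}^2\ge1-4C\delta$. For one choice of sign,
\[
\sos_D(\bT-\tau\cdot v'^{\otimes k})\le\sos_D(\bA)+\tau\|v^{\otimes k}-v'^{\otimes k}\|_F=O(\sqrt\delta)\,\tau.\qedhere
\]
\end{proof}

\subsection{Best Separable State}

\begin{proof}[Proof of Corollaries~\ref{cor:bss} and~\ref{cor:weak}]
Let $\bT$ be the complex $3$-tensor with $\bT(x,y,z)=z^TM^{1/2}(x\otimes y)$. Then $\hsep(M)=\cinj{\bT}^2$. The real part of this form is a real tensor with dimensions $2n$, $2n$, and $2n^2$, and its injective norm is $\cinj{\bT}$. Theorem~\ref{thm:main} estimates this norm within a factor $O(n^{1/4+\eps/2})$, which proves Corollary~\ref{cor:bss}.

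The operators $M^{\otimes t}$ and $M\otimes\overline M$ correspond to $\bT^{\boxtimes t}$ and $\bT\boxtimes\overline\bT$. So the first inequality of Corollary~\ref{cor:weak} follows from Theorem~\ref{thm:powers}. The second holds because $\hsep(M\otimes\overline M)\le\hsep(M\otimes\Id)=\hsep(M)$.
\end{proof}

\section{Conclusion}

\subsection*{Open Problems}

Our proof shows that good vectors exist, but it passes through arbitrarily large Kronecker powers and gives no efficient way to find them. Is there a polynomial-time rounding algorithm with ratio $n^{(k-2)/4+\eps}$?

The degree $D$ comes from a compactness argument, and we have not computed a bound on it. Does degree polynomial in $k/\eps$ suffice? It would also be interesting to know whether the tradeoff for random tensors, a ratio of about $(n/D)^{(k-2)/4}$ at degree $D$ \cite{BGL17,RRS17}, holds for all tensors when $D$ is a power of $n$.

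Finally, our argument is specific to the sphere. It does not improve the Khot--Naor ratio for cubic forms on the hypercube.

\appendix
\section{Pseudo-Distribution Facts}\label{app:facts}

\begin{proof}[Proof of Lemma~\ref{lem:rules}]
Each inequality below involves polynomials of fixed degree, so it holds for all large $m$.

(a) Let $\mu_q=\pE\|u\|^{2q}$. For every real $a$, the polynomial $\|u\|^{2q-2}(\|u\|^2-a)^2$ is a sum of squares. Hence $\mu_q^2\le\mu_{q-1}\mu_{q+1}$. Since $\mu_0=1$, the sequence $\mu_q^{1/q}$ is nondecreasing.

(b) Use $\ip{u,w}^{2q}\preceq\|u\|^{2q}\|w\|^{2q}$ and $\|Au\|^{2q}\preceq\|A\|^{2q}\|u\|^{2q}$, together with
\[
\big(\pE\|u\|^{2q}\|w\|^{2q}\big)^2\le\pE\|u\|^{4q}\cdot\pE\|w\|^{4q}.
\]

(c) Cauchy--Schwarz gives $\|\pE u^{\otimes\ell}\|_F^2\le\pE\|u\|^{2\ell}$, so $\mom(u)\le\size(u)$. The second-moment matrix of the concatenation of $u^{\otimes\ell}$ and $w^{\otimes\ell}$ is positive semidefinite. So its blocks are $X^TX$, $X^TY$, $Y^TX$, and $Y^TY$ for some real matrices $X,Y$. Then
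\[
\|\pE(u\otimes w)^{\otimes\ell}\|_F^2=\|X^TY\|_F^2=\ip{XX^T,YY^T}\le\|\pE u^{\otimes2\ell}\|_F\,\|\pE w^{\otimes2\ell}\|_F.
\]
This proves subadditivity. The case $w=1$ shows that even $\ell$ suffice.
\end{proof}

\end{document}
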